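# Blind decoding of Gaussian ISI channels whose memory is proportional to the blocklength

Claude

*Autonomous unpublished manuscript*

**Abstract.** A codeword of length $n$ passes through an unknown filter with at most $\alpha n$ taps, and the whole convolution is observed in white Gaussian noise of unknown variance. The filter norm, the noise level and its reciprocal are at most $n$. For every $\alpha<1$ we show that a single deterministic code with a blind decoder is reliable, in average error, on all channels whose white-input mutual information exceeds the rate by $C\alpha\log(e/\alpha)$. The constant $C$ is absolute, so the loss does not grow with the signal-to-noise ratio (SNR). The error probability is exponentially small when the peak SNR is bounded. The loss is optimal up to the constant, and for $\alpha\ge1$ no deterministic code of positive rate has such a guarantee. For memory at most $n/\log^2 n$ the code attains Gallager's random coding exponent for an energy shell.

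## I. Introduction

We study the real channel with intersymbol interference (ISI)
$$y=h*x+z\in\mathbb R^{n+l},\qquad x\in\mathbb R^n,\quad \|x\|^2\le n. \tag{1}$$
Here $h=(h_0,\dots,h_l)$ and $z$ has independent $\mathcal N(0,\sigma^2)$ entries. Neither terminal knows $h$ or $\sigma$. As in Farkas [1], the receiver sees all $n+l$ outputs, rates are counted per input symbol, and the benchmark is the mutual information $I(h,\sigma)$ of a white Gaussian input.

The main theorem of [1] concerns a universal code for $l\approx\log_2 n$. Feder and Lapidoth [3] had obtained the random coding exponent universally for Gaussian ISI, and Lapidoth and Telatar [4] had obtained the rate $I(h,\sigma)$ by generalised likelihood decoding. Huleihel and Merhav [5] reach the random coding exponent for $l=o(\sqrt n)$. Elkayam and Feder [6] reach it for cyclic multi-antenna channels whose frequency response has derivative $o(\sqrt{n/\log n})$. In all these works the channel is described, accurately enough, by $o(n)$ parameters.

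Linear memory is different. A training block that keeps $l+1$ outputs free of data occupies about $\alpha n$ inputs, which costs about $\frac\alpha2\log\mathrm{SNR}$ in rate. For cyclic channels with Gaussian taps, the fraction $\alpha$ of the degrees of freedom is indeed lost [9].

For the channel (1), we show that the loss can be held to $C\alpha\log(e/\alpha)$ for every $\alpha<1$. This holds simultaneously for all channels with $\|h\|,\sigma,1/\sigma\le n$. We also show that neither the order of this loss nor the range of $\alpha$ can be improved for deterministic codes. To our knowledge these results are new.

Our improvement of [1] concerns the length of the memory. We do not retain the exponent stated there, because no code attains it on all channels (Section IV).

Several ideas come from earlier work.

- Walk, Jung and Hassibi [7] use the fact that the zeros of a codeword survive convolution. Their Huffman sequences have large end coefficients, as our codewords do.
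- Koliander et al. [8] use Jacobians, Bézout's theorem and subharmonicity for noncoherent fading at fixed dimension.
- Backward channels appear in [5], and scores of bounded mean in [6].
- Lemma 7 and Theorem 2(b) are modelled on code selection and symmetrisation for arbitrarily varying channels [10].

Section II defines the ensemble and the decoding score. Section III proves the main theorem. Section IV examines the exponent of [1] on an example. Section V treats compound channels and proves the converses.

## II. Definitions

Logarithms are natural and $n$ is large. The letters $c,C$ denote positive absolute constants that may change from line to line. Vectors are identified with polynomials in $\zeta$, so that convolution is multiplication. The mean over the unit circle is written $\langle\cdot\rangle$, and the circle has measure one.

Put $f=|h|^2/\sigma^2$ on the circle, and
$$I(h,\sigma)=\tfrac12\langle\log(1+f)\rangle,\qquad U=1+\log(1+\max f),$$
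$$\mathcal S_n=\{(h,\sigma):h\in\mathbb R^{l+1},\ \|h\|\le n,\ 1/n\le\sigma\le n\}.$$
The average error probability of a code is $P_e(h,\sigma)$.

Gallager's exponent for an energy shell [2, Ch. 7] is
$$E_r(R)=\max_{0\le\rho\le1,\ 1/2\le\lambda\le1}\{E_0(\rho,\lambda)-\rho R\},$$
$$E_0(\rho,\lambda)=\frac{(1+\rho)(1-\lambda)+\log\lambda}2+\frac\rho2\Big\langle\log\Big(\lambda+\frac f{1+\rho}\Big)\Big\rangle .$$
It is nonincreasing and 1-Lipschitz in $R$. The choice $\lambda=1$, $\rho=\varepsilon$ gives
$$E_r(I(h,\sigma)-\varepsilon)\ge\varepsilon^2/2\qquad(0<\varepsilon\le1). \tag{2}$$

**The ensemble.** Until the end of Section III, let
$$k=l+1\le n,\quad \beta=k/n,\quad m=n-2,\quad N=n+l.$$
Then $U\le C\log n\le Ck\log(e/\beta)$ on $\mathcal S_n$. To $v\in\mathbb R^m$ we attach the codeword
$$x_v=(a,bv_1,\dots,bv_m,a),\qquad a=\sqrt k/2,\quad b=\sqrt{1-\beta/2}.$$
Let $\gamma$ be the standard normal law on $\mathbb R^m$. Let $P$ be $\gamma$ conditioned on
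$$\mathcal A=\{v:\ m-2\sqrt m\le\|v\|^2\le m,\ \ \langle|x_v/\sqrt n|^{-1/2}\rangle\le C_0\},$$
where $C_0$ is fixed in Lemma 1. On $\mathcal A$ we have $\|x_v\|^2\le n$.

We write $X$ for the $N\times k$ matrix of $g\mapsto g*x_v$. The orthogonal projection onto the complement of its range is $\Pi_v$, which has rank $n-1$.

**The score.** Fix $y$, $\tau>0$ and $\lambda\in[1/2,1]$. For $g\in\mathbb R^k$ put
$$A_g(v)=\big(\sqrt\lambda\,v,\ (g*x_v-y)/\tau\big),\qquad V_g(v)=\|A_g(v)\|^2,\qquad Q_g=\min_vV_g(v).$$
The linear part of the affine map $A_g$ is $B_g=\sqrt\lambda\binom{\mathrm{Id}}{T_g}$, where $T_gv=\frac b{\tau\sqrt\lambda}\,g*(0,v,0)$. With $r_g=(y-g*x_0)/\tau$, where $x_0$ is the word with $v=0$, least squares gives
$$Q_g=r_g^T(\mathrm{Id}+T_gT_g^T)^{-1}r_g=\max_d\{2d^Tr_g-\|d\|^2-\|T_g^Td\|^2\}. \tag{3}$$
The Jacobian of a map is the square root of the Gram determinant of its derivative. Let $J(g,v)$ be the Jacobian of $(g,v)\mapsto A_g(v)$.

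**Definition 1.** Let $\mathcal G$ be the set of pairs $(\tau,\lambda)$ in which $\tau\in[1/n,3n]$ is an integer power of $1+1/n$ and $\lambda\in[1/2,1]$ is a multiple of $1/n$. Put
$$s_{\tau,\lambda}(v,y)=e^{\|v\|^2/2}\int_{\mathbb R^k}J(g,v)\,e^{-(V_g(v)-Q_g)/2}\Big(1+\frac{V_g(v)}n\Big)^{-k}dg .$$
The *score* is
$$\Lambda(v,y)=\frac1{4\Gamma|\mathcal G|}\sum_{\mathcal G}s_{\tau,\lambda}(v,y),\qquad \Gamma=n^{k/2}\,|S^k|\,2^k\binom{m+k}k ,$$
where $|S^k|$ is the area of the unit $k$-sphere.

Since $|S^k|\le(C/k)^{k/2}$, we have $\log(4\Gamma|\mathcal G|)\le Ck\log(e/\beta)$.

**Tools.** We use three published results.

- *Crofton's formula* [11]. Let $\Xi$ be a smooth map from $\mathbb R^k$ to a unit sphere, and let $L$ be a uniformly random linear subspace of codimension $k$. Then $\int\operatorname{Jac}\Xi=\frac12|S^k|\,\mathbb E\,\#\{g:\Xi(g)\in L\}$. By Sard's theorem, almost surely all these intersections are transversal.
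- *Bihomogeneous Bézout bound* [12]. Consider $m+k$ polynomial equations in $(v,g)\in\mathbb C^m\times\mathbb C^k$, the $i$-th having degree at most $d_i$ in $v$ and $d_i'$ in $g$. The number of nonsingular solutions is at most the coefficient of $s^mt^k$ in $\prod_i(d_is+d_i't)$.
- *Geometric Brascamp–Lieb inequality* [13]. Suppose that unit vectors $e_i$ and weights $c_i>0$ satisfy $\sum c_ie_ie_i^T\preceq\mathrm{Id}$. Then $\mathbb E_\gamma\prod F_i(e_i^Tv)^{c_i}\le\prod(\mathbb E_\gamma F_i(e_i^Tv))^{c_i}$ for $F_i\ge0$. (The usual hypothesis is equality with $\mathrm{Id}$; one reduces to it by adding factors $F_i=1$.)

We also need two elementary facts. If $\phi_i$ are orthonormal on the circle and $F\ge0$, then diagonalising the matrix and applying Jensen's inequality gives
$$\log\det\big(\delta_{ij}+\langle F\phi_i\bar\phi_j\rangle\big)\ge\Big\langle\sum_i|\phi_i|^2\log(1+F)\Big\rangle. \tag{4}$$
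A real Gaussian variable $G$ with $\mathbb EG^2=s^2$ has density at most $C/s$ on $[-s/2,s/2]$, whatever its mean. Hence
$$\mathbb E|G|^{-1/2}\le Cs^{-1/2}. \tag{5}$$

## III. Lemmas, Theorem

Lemma 1 shows that conditioning on $\mathcal A$ is harmless. Lemma 2 takes the place of a packing lemma: an independent word has mean score at most one. Lemmas 3 and 4 bound $J$ from below through the zeros of the codeword, and Lemma 5 deduces that the transmitted word has a large score. These suffice for random codes. For a fixed code, the filter may imitate a codeword. Lemmas 6 and 7 deal with this.

**Lemma 1.** For a suitable absolute constant $C_0$, $\gamma(\mathcal A)\ge1/4$.

*Proof.* By the central limit theorem, the first condition has probability above $0.4$. On the circle $\mathbb E_\gamma|x_v(\zeta)|^2\ge b^2m\ge n/4$. Applying (5) to the real or the imaginary part gives $\mathbb E_\gamma\langle|x_v/\sqrt n|^{-1/2}\rangle\le C$. Markov's inequality finishes the proof. ∎

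**Lemma 2.** For every $y$, $\int\Lambda(v,y)\,P(dv)\le1$.

*Proof.* It suffices to show that $\int s_{\tau,\lambda}\,d\gamma\le\Gamma$. Let $W$ be standard normal in $\mathbb R^{m+N}$. Let $\Psi(g)=A_g(v(g))$ be its orthogonal projection onto the plane $A_g(\mathbb R^m)$. Thus $v(g)$ is the unique solution of
$$B_g^T(A_g(v)-W)=0. \tag{6}$$
For fixed $g$, the vector $v(g)$ has density
$$(2\pi)^{-m/2}\det(B_g^TB_g)^{1/2}e^{-(V_g(v)-Q_g)/2}.$$

Write $J=\det(B_g^TB_g)^{1/2}J^\perp$. Here $J^\perp$ is the Jacobian of the component of $\partial A/\partial g$ orthogonal to the range of $B_g$. The derivative of $\Psi$ is $\partial A/\partial g+B_g\,\partial v/\partial g$, which has the same orthogonal component. So $\operatorname{Jac}\Psi(g)\ge J^\perp(g,v(g))$, and
$$\int s_{\tau,\lambda}\,d\gamma\le\mathbb E_W\int\operatorname{Jac}\Psi\cdot(1+\|\Psi\|^2/n)^{-k}\,dg .$$

Let $\Xi=(\sqrt n,\Psi)/\sqrt{n+\|\Psi\|^2}$. The map $\Psi\mapsto\Xi$ has one singular value $n^{-1/2}(1+\|\Psi\|^2/n)^{-1}$, and the others equal $n^{-1/2}(1+\|\Psi\|^2/n)^{-1/2}$. Since $k\ge(k+1)/2$, the last integrand is at most $n^{k/2}\operatorname{Jac}\Xi$.

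The condition $\Xi(g)\in L$ consists of $k$ affine equations in $A_g(v)$. They have degree at most $(1,1)$ in $(v,g)$, and the $m$ equations (6) have degree at most $(1,2)$. Because $B_g^TB_g$ is invertible, a transversal intersection gives a nonsingular solution of the combined system. There are at most $2^k\binom{m+k}k$ such solutions. Crofton's formula now gives the claim. ∎

**Lemma 3.** Let $\xi_1,\dots,\xi_{n-1}$ be the zeros of $x_v$, and let $p=bh/(\tau\sqrt\lambda)$. Then
$$\frac{\tau^{2k}J(h,v)^2}{a^{2k}\lambda^m}\ge\max\left\{\frac{\prod_j(1+|p(\xi_j)|^2)}{1+\|p\|^2},\ \frac{\exp\big(m\langle\log(1+|p|^2)\rangle\big)}{(1+\max_{|\zeta|=1}|p|^2)^k}\right\}.$$

*Proof.* Put $T=T_h$. The two Schur complements of the Gram matrix give
$$\begin{aligned}\tau^{2k}\lambda^{-m}J^2&=\det(X^TX)\det(\mathrm{Id}+T^T\Pi_vT)\\&=\det(\mathrm{Id}+T^TT)\det\big(X^T(\mathrm{Id}+TT^T)^{-1}X\big).\end{aligned}\tag{7}$$
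Let $E$ embed the polynomials of degree at most $n-2$ into $\mathbb R^N$, and put $\Omega=E^T\Pi_vE\preceq\mathrm{Id}$. The square matrix $[E\ X]$ is triangular with determinant $a^k$. Therefore
$$\det\Omega\cdot\det X^TX=a^{2k}. \tag{8}$$
In particular $\det X^TX\ge a^{2k}$. The second bound follows from the second line of (7), from (4), and from $\|T\|\le\max|p|$.

For the first bound, let $T_+$ be multiplication by $p$ on polynomials of degree at most $n-2$. It is $T$ with one extra column, of norm $\|p\|$. By Fischer's inequality, replacing $T$ by $T_+$ multiplies $\det(\mathrm{Id}+T^T\Pi_vT)$ by at most $1+\|p\|^2$.

Let $D$ be multiplication by $p$ modulo $x_v$. Its eigenvalues are $p(\xi_j)$. Since $\Pi_v$ annihilates multiples of $x_v$, we have $\Pi_vT_+=\Pi_vED$. With $\tilde D=\Omega^{1/2}D\Omega^{-1/2}$,
$$\det(\mathrm{Id}+T_+^T\Pi_vT_+)\ge\det(\Omega+D^T\Omega D)=\det\Omega\cdot\det(\mathrm{Id}+\tilde D^T\tilde D).$$
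The last determinant is the sum of the squared moduli of all minors of $\tilde D$, in any unitary basis. In a triangularising basis, the principal minors alone contribute $\prod_j(1+|p(\xi_j)|^2)$. Now use (7) and (8). ∎

**Lemma 4.** Let $p$ have degree less than $k$. Suppose that $u=\log(1+|p|^2)\le U$ on the circle, where $U\ge1$. Then for every $s>0$,
$$P\Big\{\sum_ju(\xi_j)<(n-1)\langle u\rangle-Ck\log(e/\beta)-s\Big\}\le4e^{-cs/U}.$$

*Proof.* *Step 1: a potential.* Put $\tilde u=\max\{u,2k\log|\zeta|\}$. This function is continuous and subharmonic. It equals $u$ on the circle and $2k\log|\zeta|$ near infinity. The maximum principle, applied to $p$ and to its reversal, gives
$$2k\log^+|\zeta|\le\tilde u\le U+2k\log^+|\zeta|. \tag{9}$$
By the Riesz representation, $\tilde u(\xi)=\int\log|\xi-\zeta|\,d\mu(\zeta)$. The measure $\mu=\nabla^2\tilde u/2\pi$ has mass $2k$, compact support and no atoms. In particular $\langle u\rangle=\int\log^+|\zeta|\,d\mu$.

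We have $u\ge\tilde u-2k\log^+|\zeta|$. For $v\in\mathcal A$, Jensen's formula gives
$$\sum_j\log^+|\xi_j|=\langle\log|x_v/a|\rangle\le\tfrac12\log(4/\beta).$$
Writing $\hat x(\zeta)=x_v(\zeta)/(a\max\{1,|\zeta|\}^{n-1})$, we obtain
$$\sum_ju(\xi_j)\ge(n-1)\langle u\rangle-k\log(4/\beta)+Y,\qquad Y=\int\log|\hat x|\,d\mu. \tag{10}$$

*Step 2: an embedding inequality.* Put $v(\zeta)=\sum_{i=1}^mv_i\zeta^{i-1}$ and $K(\zeta)=\sum_{i=0}^{m-1}|\zeta|^{2i}$. We claim that for all $v\in\mathbb R^m$,
$$\int|v(\zeta)|^2K(\zeta)^{-1}d\mu\le CU\|v\|^2. \tag{11}$$
We follow the proof of Uchiyama's lemma [14]. Let $r=e^{1/(2m)}$ and $\phi=\tilde u/(U+2)$. By (9), $0\le\phi\le1$ on $|\zeta|\le r$. For smooth subharmonic $\phi\ge0$,
$$\nabla^2(e^\phi|v|^2)=e^\phi\big(|v|^2\nabla^2\phi+4|v'+v\,\partial\phi|^2\big)\ge|v|^2\nabla^2\phi .$$
Apply Green's formula on the disc of radius $r$ to mollifications of $\phi$, and pass to the limit. This gives
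$$\int_{|\zeta|<r}|v|^2\log(r/|\zeta|)\,d\mu\le e^2(U+2)\|v\|^2.$$

For $|\zeta|=e^{-t}<1$ we have $1/K=(1-e^{-2t})/(1-e^{-2mt})\le2t+1/m=2\log(r/|\zeta|)$, and the bound extends to $|\zeta|=1$. This proves (11) for the part of $\mu$ in the closed unit disc. For the exterior, apply the same argument to the reversal of $v$ and to $\tilde u(1/\zeta)+2k\log|\zeta|$. That function also satisfies (9), and its Riesz measure is the image of $\mu$ under inversion.

*Step 3: the lower tail of $Y$.* For $|\zeta|\le1$,
$$\mathbb E_\gamma|x_v(\zeta)|^2=a^2|1+\zeta^{n-1}|^2+b^2\sum_{i=1}^m|\zeta|^{2i}\ge a^2/4 .$$
The first term suffices if $|\zeta|^{n-1}\le1/2$. Otherwise the second does, because $b^2m\ge a^2$. By reversal, $\mathbb E_\gamma|\hat x(\zeta)|^2\ge1/4$ for all $\zeta$.

For $\zeta\ne0$, project $\hat x(\zeta)$ onto the two directions at $\pm45^\circ$ to its mean, or onto the coordinate axes if the mean is zero. Let $G_\zeta$ be the projection of larger variance. It carries half the squared mean and at least half the variance. So $\mathbb EG_\zeta^2\ge1/8$, and $G_\zeta$ is an affine function of $e_\zeta^Tv$ for a unit vector $e_\zeta$ satisfying
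$$(e_\zeta^Tv)^2\le2|v(\zeta)|^2/K(\zeta).$$
By (11), $\int e_\zeta e_\zeta^T\,d\mu\preceq\frac\kappa2\mathrm{Id}$ with $\kappa=CU$.

Sample $\zeta_1,\zeta_2,\dots$ independently from $\mu/2k$. Almost surely, for large $q$, the Brascamp–Lieb inequality applies to the first $q$ points with weights $2k/(\kappa q)$ and functions $|G_{\zeta_i}|^{-1/2}$. Let $q\to\infty$. The strong law, Fatou's lemma and (5) give
$$\mathbb E_\gamma e^{-Y/(2\kappa)}\le\mathbb E_\gamma\exp\Big(-\frac1{2\kappa}\int\log|G_\zeta|\,d\mu\Big)\le C^{2k/\kappa}.$$
Hence $\gamma\{Y<-Ck-s\}\le e^{-s/(2\kappa)}$. Combine this with (10) and Lemma 1. ∎

**Lemma 5.** There is an absolute constant $C_1$ such that the following holds with
$$\Delta(\beta)=C_1\beta\log(e/\beta).$$
Let $\|h\|\le n$, $1/n\le\sigma\le2n$, $v\sim P$ and $y=h*x_v+z$. For all $R\ge0$ and $t>0$,
$$\mathbb E\min\Big\{1,\frac{e^{nR}}{\Lambda(v,y)}\Big\}\le e^{-nE_r(R+\Delta(\beta)+t)+C\sqrt n}+4e^{-cnt/U}. \tag{12}$$
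The last term may be omitted if $t\ge\beta U$.

*Proof.* Fix $(\tau,\lambda)\in\mathcal G$ with $\rho=\tau^2/\sigma^2-1\in[0,1]$, and put
$$\Phi=\tfrac m2\big\langle\log\big(\lambda+b^2f/(1+\rho)\big)\big\rangle.$$
Since $|p|^2\le2f$ on the circle, Lemmas 3 and 4 apply. Outside an event of probability $4e^{-cnt/U}$, they give
$$\log(\tau^kJ(h,v))\ge k\log a+\Phi-nt-Ck\log(e/\beta). \tag{13}$$
If $t\ge\beta U$, the second bound of Lemma 3 gives (13) for every $v$.

*Step 1: a lower bound on the score.* Let $\delta\sim\mathcal N(0,\frac{\tau^2}{2n}\mathrm{Id}_k)$. Jensen's inequality gives
$$\log\int e^{F(g)}dg\ge\mathbb E_\delta F(h+\delta)+\tfrac k2\log(\pi e\tau^2/n).$$
We apply this to the integral in Definition 1, using three estimates.

First, $\mathbb E_\delta V_{h+\delta}\le V_h+k$, where $V_h=\lambda\|v\|^2+\|z\|^2/\tau^2$.

Second, let $d$ be the maximiser in (3) for $g=h$, so that $\|d\|^2\le Q_h$. Using the same $d$ for $h+\delta$,
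$$\mathbb E_\delta Q_{h+\delta}\ge Q_h-\mathbb E_\delta\|T_\delta^Td\|^2\ge Q_h-\beta\|d\|^2\ge(1-\beta)Q_h .$$

Third, for a matrix $D$ put $H=\mathrm{Id}+D^TD$. The second derivative of $\log\det H$ in a direction $D'$ is
$$2\|D'H^{-1/2}\|_F^2-\|H^{-1/2}(D^TD'+D'^TD)H^{-1/2}\|_F^2\ge-2\|D'\|_F^2,$$
because $\|DH^{-1/2}\|\le1$. Also $\mathbb E_\delta T_\delta=0$ and $\mathbb E_\delta\|T_\delta\|_F^2\le k$. The first line of (7) therefore gives $\mathbb E_\delta\log J(h+\delta,v)\ge\log J(h,v)-k$.

Since $a^2/n=\beta/4$, these estimates and (13) yield
$$\log\Lambda\ge\iota-nt-Ck\log(e/\beta), \tag{14}$$
$$\iota=\Phi+\frac12\Big[(1-\lambda)\|v\|^2-\frac{\|z\|^2}{\tau^2}+(1-\beta)Q_h\Big]-k\log\Big(3+\frac{\|z\|^2}{n\tau^2}\Big).$$

*Step 2: the moment of $\iota$.* Let $\mathbb E'$ refer to independent $v\sim\mathcal N(0,\mathrm{Id}/\lambda)$ and $z\sim\mathcal N(0,\tau^2\mathrm{Id})$. Change measure, using $\|v\|^2\ge m-2\sqrt m$ on $\mathcal A$ and $\log b^2\ge-\beta$. The result is
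$$\mathbb Ee^{-\rho\iota}\le e^{-mE_0(\rho,\lambda)+\rho k+C\sqrt n}\,(1+\rho)^{N/2}\,\mathbb E'\Big[e^{-\rho(1-\beta)Q_h/2}\Big(3+\frac{\|z\|^2}{n\tau^2}\Big)^{\rho k}\Big].$$
Under $\mathbb E'$ we have $r_h\sim\mathcal N(0,\mathrm{Id}+T_hT_h^T)$, so $Q_h$ is $\chi^2_N$ by (3). Hence
$$(1+\rho)^{N/2}\,\mathbb E'e^{-\rho(1-\beta)Q_h/2}=\Big(\frac{1+\rho}{1+\rho-\rho\beta}\Big)^{N/2}\le e^{\rho k}.$$
After tilting by $e^{-\rho(1-\beta)Q_h/2}$, the vector $z$ is centred Gaussian with covariance at most $\tau^2\mathrm{Id}$. The $L^k$ norm of $\chi_N^2$ is at most $N+2k\le4n$, so the remaining factor contributes at most $7^{\rho k}$. As $|E_0|\le CU\le C\log n$,
$$\mathbb Ee^{-\rho\iota}\le e^{-nE_0(\rho,\lambda)+C\rho k+C\sqrt n}.$$

Now use (14) and $\min\{1,w\}\le w^\rho$. This proves (12) with $E_0(\rho,\lambda)-\rho R'$ in place of $E_r(R')$, where $R'=R+\Delta(\beta)+t$.

If $E_r(R')=0$, then (12) is trivial. Otherwise $R'\le CU$, because $E_0\le C\rho U$. The function $E_0-\rho R'$ is then $CU$-Lipschitz, and the grid provides a pair $(\rho,\lambda)$ within $C/n$ of its maximiser. ∎

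**Lemma 6.** Let $\alpha<1$, $k\le\alpha n$ and $n\ge n_0(\alpha)$. Suppose that $I(h,\sigma)\ge\varepsilon$ with $0<\varepsilon\le1$, and put $\eta=(1-\alpha)\varepsilon/U$. If $v\sim P$ and $y=h*x_v+z$, then for every fixed $v'\in\mathcal A$,
$$\Pr\{\|\Pi_{v'}y\|\le\|\Pi_vy\|\}\le Ce^{-c\eta^{16}n}.$$

*Proof.* We may assume that $1-k/m\ge(1-\alpha)/2$, so $N\le2m$. Write $x'=x_{v'}$.

The set $\{f\ge\varepsilon\}$ has measure at least $\varepsilon/U$, because $\langle\log(1+f)\rangle\ge2\varepsilon$. By the definition of $\mathcal A$ and Markov's inequality, the set where $|x'|^2/n\notin[c\eta^4,8/\eta]$ has measure at most $\eta/4$.

Let $\zeta_1,\dots,\zeta_m$ be a rotation of the $m$-th roots of unity. Let $\mathcal D$ and $\mathcal B$ be the sets of indices that fall in the first and the second set. By averaging, some rotation satisfies
$$(1-k/m)|\mathcal D|-|\mathcal B|\ge\eta m/4. \tag{15}$$

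The sampling map $\mathcal Fg=(g(\zeta_j)/\sqrt m)_j$ is unitary on the span of any $m$ consecutive powers of $\zeta$. Its norm on $\mathbb C^N$ is therefore at most $\sqrt2$. The projection onto $(\mathcal F\mathbb C^k)^\perp$ has all diagonal entries equal to $1-k/m$. Let $\Theta$ project onto those vectors of $(\mathcal F\mathbb C^k)^\perp$ that vanish on $\mathcal B$. The two projections differ by a projection of rank at most $|\mathcal B|$.

By (15), the compression of $\Theta$ to the coordinates $\mathcal D\setminus\mathcal B$ has trace at least $\eta m/4$. So there is a space of dimension at least $\eta m/8$, of vectors $w$ supported on $\mathcal D\setminus\mathcal B$, on which $\|\Theta w\|^2\ge\eta\|w\|^2/8$.

Put $Hu=h*(0,u,0)$. Given such a $w$, define $u\in\mathbb C^m$ by requiring $\mathcal F(0,u,0)$ to equal $x'(\zeta_j)w_j/h(\zeta_j)$ on $\mathcal D\setminus\mathcal B$ and zero elsewhere. The map $w\mapsto u$ is linear and injective, and $\varepsilon\sigma^2\|u\|^2\le8n\|w\|^2/\eta$. For every $g\in\mathbb C^k$,
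$$2\|Hu-g*x'\|^2\ge c\eta^4n\sum_{j\notin\mathcal B}|w_j-(\mathcal Fg)_j|^2\ge c\eta^4n\|\Theta w\|^2\ge c\eta^7\sigma^2\|u\|^2 .$$
Thus $\Pi_{v'}H$ has at least $\eta m/8$ singular values whose squares are at least $c\eta^7\sigma^2$.

A noncentral chi-square variable stochastically dominates the central one. Together with Lemma 1, this shows that, outside an event of probability $4e^{-c\eta n}$,
$$\nu:=\|\Pi_{v'}(h*x_v)\|^2/\sigma^2\ge\nu_0:=c\eta^8n.$$
Given $v$, the variables $\|\Pi_vy\|^2/\sigma^2$ and $\|\Pi_{v'}y\|^2/\sigma^2$ are chi-square with $n-1$ degrees of freedom and noncentralities $0$ and $\nu$. By the Chernoff bound, each falls on the wrong side of $n-1+\nu_0/2$ with probability at most $e^{-c\nu_0^2/n}$. ∎

**Lemma 7.** Let $v_1,\dots,v_M$ be independent with law $P$, and let $\delta\ge1/M$. Let $F_0$ and $F$ take values in $[0,1]$, with
$$\mathbb EF_0(v_1)\le\delta,\qquad\mathbb EF(v_1,v_2)\le\delta/M,\qquad\sup_{v'\in\mathcal A}\mathbb EF(v_1,v')\le\delta .$$
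Put $Z_0=\sum_iF_0(v_i)$ and $Z=\sum_i\min\{1,\sum_{j\ne i}F(v_i,v_j)\}$. For $L\ge2$,
$$\Pr\{Z_0+Z>20LM\delta\}\le2e^{-L}.$$

*Proof.* Put $\theta=1/(2M\delta)$. We use $e^s\le1+2s$ on $[0,1]$, which gives $\mathbb Ee^{\theta Z_0}\le e$ at once.

For a set $T$ of indices, let
$$Z_T=\sum_{i\in T}\min\Big\{1,\sum_{j\notin T}F(v_i,v_j)\Big\}.$$
If $T$ is uniformly random, subadditivity of $\min\{1,\cdot\}$ gives $Z\le4\mathbb E_TZ_T$. Put $\bar F(v')=\mathbb EF(v_1,v')\le\delta$. Integrating first over the words in $T$ and then over the rest,
$$\mathbb Ee^{\theta Z_T}\le\mathbb E\exp\Big(\sum_{j\notin T}\bar F(v_j)/\delta\Big)\le e^2 .$$
By convexity, $\mathbb Ee^{\theta Z/4}\le e^2$. Apply Markov's inequality to both exponential moments. ∎

**Theorem 1.** There are absolute constants $c,C_1>0$ for which the following holds, with $\Delta(\alpha)=C_1\alpha\log(e/\alpha)$. Let $0<\alpha<1$, $R>0$, $0<\varepsilon\le1$, $n\ge n_0(\alpha,R,\varepsilon)$ and $l+1\le\alpha n$. There is a deterministic code with $M=\lceil e^{nR}\rceil$ words, and a decoder independent of $(h,\sigma)$, with these properties.

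(a) For every $(h,\sigma)\in\mathcal S_n$ with $I(h,\sigma)\ge R+\Delta(\alpha)+\varepsilon$,
$$P_e(h,\sigma)\le\exp\Big(-n\min\Big\{\frac R2,\ c\Big(\frac{(1-\alpha)\varepsilon}U\Big)^{16}\Big\}\Big).$$
In particular, $P_e\to0$ uniformly over these channels.

(b) If $l\le n/\log^2n$, then also $P_e(h,\sigma)\le e^{-n(E_r(R)-\varepsilon)}$ for every $(h,\sigma)\in\mathcal S_n$.

Random codes satisfy a further bound.

(c) Let $l\le n-1$. Draw the $M$ words independently from $P$ and decode to the largest score. For every $(h,\sigma)\in\mathcal S_n$ and $t>0$, the ensemble average of $P_e$ is at most the right side of (12), with $\beta=(l+1)/n$.

*Proof.* By Lemma 2, an independent word scores at least $\Lambda(v,y)$ with probability at most $1/\Lambda(v,y)$. The union bound and Lemma 5 prove (c).

*A finite set of channels.* Let $\mathcal N$ consist of the pairs $(h',\sigma')$ in which $h'$ belongs to a minimal $n^{-3}$-net of the ball $\|h\|\le n$, and $\sigma'\in[1/n,2n]$ is an integer power of $1+1/n$. Then $|\mathcal N|\le n^{Ck}$.

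To $(h,\sigma)\in\mathcal S_n$ assign a pair with $\|h-h'\|\le n^{-3}$ and $1+1/n\le\sigma'/\sigma\le(1+1/n)^2$. For any codeword $x$, the output density under $(h,\sigma)$ divided by that under $(h',\sigma')$ is at most
$$(\sigma'/\sigma)^N\exp\frac{\|(h-h')*x\|^2}{2(\sigma'^2-\sigma^2)}\le e^5.$$
So $P_e(h,\sigma)\le e^5P_e(h',\sigma')$ for every code and decoder. The function $\log(\lambda+f/(1+\rho))$ changes uniformly by $O(1/n)$, and hence so do $I$, $U$ and $E_r$.

*The case $l\le n/\log^2n$.* Decode to the largest score, and use (12) with $t=\beta U$. Here $\Delta(\beta)+t\to0$ uniformly, and $|\mathcal N|=e^{o(n)}$. Markov's inequality and a union bound over $\mathcal N$ give one code with
$$P_e\le e^{-n(E_r(R)-\varepsilon^2/4)}\quad\text{on }\mathcal S_n.$$
This proves (b), and by (2) it proves (a) in this case.

*The remaining case.* The decoder lists the messages with $\Lambda(v_i,y)\ge e^{n(R+\varepsilon/4)}$. From this list it selects the one with the least residual $\|\Pi_{v_i}y\|$. Ties and empty lists count as errors.

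Fix a channel in $\mathcal N$ with $I\ge R+\Delta(\alpha)+7\varepsilon/8$, and put $\eta=(1-\alpha)\varepsilon/U$. When $x_v$ is sent, let $F_0(v)$ be the probability that $v$ misses the threshold. Let $F(v,v')$ be the probability that $v'$ reaches the threshold and $\|\Pi_{v'}y\|\le\|\Pi_vy\|$. In the notation of Lemma 7, $P_e\le(Z_0+Z)/M$. We check the three hypotheses of that lemma.

- Apply Lemma 5 at rate $R+\varepsilon/4$ with $t=\varepsilon/4$. Since $\Delta(\beta)\le\Delta(\alpha)$, inequality (2) gives $\mathbb EF_0\le e^{-c\varepsilon^2n}+4e^{-c\varepsilon n/U}$.
- Lemma 2 gives $\mathbb EF\le2e^{-n\varepsilon/4}/M$.
- Lemma 6, with $\varepsilon/2$ in place of $\varepsilon$, gives $\sup_{v'}\mathbb EF(v,v')\le Ce^{-c\eta^{16}n}$.

So Lemma 7 applies with $\delta=\max\{1/M,Ce^{-c\eta^{16}n}\}$. Take $L=n^2$. As $2|\mathcal N|e^{-n^2}<1$, one code satisfies $P_e\le20n^2\delta$ on all these channels of $\mathcal N$.

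Finally, pass from $\mathcal N$ to $\mathcal S_n$. Because $U\le C\log n$, the factor $20e^5n^2$ is absorbed by decreasing $c$ and replacing $R$ by $R/2$ in the exponent. ∎

## IV. Numerical Result

For $\sigma=1$, the exponent stated in [1], read in nats and with $I$ normalised as above, is
$$E_F(R)=\inf_{g,\ s>0}\Big\{\frac{s-1-\log s}2+\frac{\|g-h\|^2}2+\big(I(g,\sqrt s)-R\big)^+\Big\}.$$
It accounts only for noise deviations with a flat spectrum. We give two fixed channels on which $E_F>0.1$, although every code has exponent at most $0.08$ on one of them. This is why Theorem 1(b) is not stated with $E_F$.

Let $\mathcal H=\{|\zeta|=1,\ \operatorname{Re}\zeta>0\}$, let $S$ be a large constant, and put $R=\frac14\log(S/2)+0.01$. By trigonometric approximation, there is a real polynomial $h$ such that, on the circle,
$$|h|^2\le S,\qquad|h|^2\le0.01\text{ off }\mathcal H,\qquad\langle(|h|-\sqrt S\,1_{\mathcal H})^2\rangle\le1/4 .$$
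The two channels are $h(\zeta)$ and $h(-\zeta)$. They have the same $E_F$.

*The value of $E_F$.* If the objective is below $0.12$, then $s$ lies in a fixed compact subset of $(0,\infty)$ and $\|g-h\|\le1/2$. Hence $|g|\ge\sqrt S-S^{1/4}$ on $\mathcal H$, apart from a set of measure at most $S^{-1/2}$. So $I(g,\sqrt s)\ge\frac14\log(S/s)-o(1)$ as $S\to\infty$. The function
$$\tfrac12(s-1-\log s)+\tfrac14\log(2/s)-0.01$$
has its minimum $0.109\ldots$ at $s=3/2$. Therefore $E_F(R)>0.1$ for large $S$.

*The error probability.* Take $l=o(n)$ and any code of rate at least $R-0.001$ and energy at most $(1+o(1))n$. The discrete Fourier transform of length $n+l$ diagonalises (1). One of the arcs $\pm\mathcal H$ receives at most half of the mean codeword energy. By symmetry, suppose it is $\mathcal H$ and use the channel $h$.

Raise the noise variance to $2$ at the frequencies in $\mathcal H$. The mutual information per symbol is then at most
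$$\tfrac14\log(1+S/2)+0.005+o(1),$$
which is below the rate for large $S$. By Fano's inequality, the error probability under this noise is bounded away from zero.

Under the raised noise, the log-likelihood ratio of the two noise laws, divided by $n$, tends in probability to $(1-\log2)/4=0.0767\ldots$. Changing the measure back gives $P_e(h,1)\ge e^{-0.08n}$ for large $n$.

## V. Discussion

Theorem 1 also extends the compound coding result of [1]. If $l+1\le\alpha n$ with $\alpha<1$, and a family of channels in $\mathcal S_n$ has $I\ge I_*$ throughout, then every positive rate below $I_*-\Delta(\alpha)$ is achievable on it. We now show that this is sharp in two respects.

Take $l+1=\lfloor\alpha n\rfloor$. Call $D\ge0$ *admissible* if, for every $R>0$, some deterministic codes of rate at least $R$ have $P_e\to0$ uniformly on $\{(h,\sigma)\in\mathcal S_n:I\ge R+D\}$. Let $\Delta^*(\alpha)$ be the infimum of the admissible numbers.

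Both converses need the codewords to occupy a positive bandwidth. Call $x$ *$\kappa$-spread* if $|x|^2\ge\kappa n$ on a part of the circle of measure at least $\kappa$.

**Lemma 8.** For $R_0,A>0$ there is $\kappa>0$ with the following property. If codes of rate at least $R_0$ have $P_e\to0$ on the flat channel $h=A$, $\sigma=1$, then the fraction of $\kappa$-spread codewords tends to one.

*Proof.* Only the first $n$ outputs matter. Suppose that $x$ is not $\kappa$-spread. For some rotation of the $n$-th roots of unity, fewer than $\kappa n$ of the unitary coordinates $x(\zeta_j)/\sqrt n$ have squared modulus at least $\kappa$.

Round the rotation angle to a multiple of $n^{-2}$ and take real parts. Then $x$ is within $\sqrt{\kappa n}+1$ of one of at most $Cn^2\binom n{\lfloor\kappa n\rfloor}$ fixed real subspaces, each of dimension at most $2\kappa n$. In each subspace, the ball of radius $\sqrt n$ has a $\sqrt{\kappa n}$-net of at most $(3/\sqrt\kappa)^{2\kappa n}$ points. So all such $x$ lie in $e^{n\omega(\kappa)+o(n)}$ balls of radius $3\sqrt{\kappa n}$, where $\omega(\kappa)\to0$ as $\kappa\to0$.

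Put $r=3A\sqrt{\kappa n}$, and let $\varphi$ be the standard normal density on $\mathbb R^n$. Over the words in one ball, the probabilities of correct decoding sum to at most
$$\int\sup_{\|w\|\le r}\varphi(y-w)\,dy\le\int e^{r\|y\|}\varphi(y)\,dy\le e^{r\sqrt n+r^2/2}.$$
For small $\kappa$, the total over all balls is at most $e^{nR_0/2}$. The fraction of words that are not spread is thus at most $P_e+e^{-nR_0/2}$. ∎

**Theorem 2.**

(a) For $0<\alpha<1$,
$$c\,\alpha\log(e/\alpha)\le\Delta^*(\alpha)\le C_1\,\alpha\log(e/\alpha).$$

(b) Let $l\ge n-1$ and $R,I_*>0$. No deterministic codes of rate at least $R$ have $P_e\to0$ uniformly on $\{(h,\sigma)\in\mathcal S_n:I\ge I_*\}$.

*Proof of (b).* Suppose that such codes exist. The class contains a flat channel of constant gain. By Lemma 8, for some $\kappa>0$ the set $\mathcal T$ of messages with $\kappa$-spread words has size $(1-o(1))M$.

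Write $x^{(j)}$ for the $j$-th word. Choose $A'$ with $\frac\kappa2\log(1+\kappa A'^2)\ge I_*$. For $j\in\mathcal T$, the channel $h^{(j)}=A'x^{(j)}/\sqrt n$, $\sigma=1$, belongs to the class.

Now $h^{(j)}*x^{(i)}=h^{(i)}*x^{(j)}$. For $i\ne j$, the error probabilities of message $i$ on $h^{(j)}$ and of message $j$ on $h^{(i)}$ therefore sum to at least one. The mean of $P_e(h^{(j)},1)$ over $j\in\mathcal T$ is at least $(|\mathcal T|-1)/(2M)\to1/2$, a contradiction.

*Proof of (a).* The upper bound is Theorem 1(a). For the lower bound, we use a random filter that changes the phase to first order and the gain only to second order.

Let $\alpha'=\min\{\alpha,\alpha_0\}$, where $\alpha_0\le1/16$ is an absolute constant chosen below. Put $L=\lfloor\alpha'n/3\rfloor$, $\delta=\sqrt{\alpha'}$, $\sigma=1$ and
$$h(\zeta)=\zeta^L\Big(1+\sum_{j=1}^Lg_j\frac{\zeta^j-\zeta^{-j}}{\sqrt2}\Big),\qquad g_j\ \text{independent }\mathcal N(0,\delta/L).$$
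At $\zeta=e^{i\omega}$ we have $|h|^2=1+\phi^2$, where $\phi=\sum_jg_j\sqrt2\sin j\omega$. The variance of $\phi$ is $\delta w(\omega)$, with $w=\frac2L\sum_j\sin^2j\omega$. Here $0\le w\le2$, $\langle w\rangle=1$, and $w\to1$ uniformly away from $0$ and $\pi$.

From $\log(2+\phi^2)\ge\log2+\phi^2/2-\phi^4/8$ we get
$$\mathbb EI(h,1)\ge\tfrac12\log2+\delta/4-3\delta^2/8 .$$
The function $I(h,1)$ is 1-Lipschitz in $g$, so its variance is at most $\delta/L$. With probability tending to one, $(h,1)\in\mathcal S_n$ and
$$I(h,1)\ge I_0:=\tfrac12\log2+\delta/4-\alpha'.$$

Let $D$ be admissible. We may assume $D<0.1$, since $\alpha\log(e/\alpha)\le1$. Take the corresponding codes for $R=I_0-D\ge0.2$. They are reliable under the random filter, and also on the flat channel $h=2$. By Lemma 8, all but a vanishing fraction of their words are $\kappa$-spread, with $\kappa$ absolute.

Let $\mathsf X$ be the transmitted word. Let $\mathsf Y$ be the first $N'=n+2L$ outputs, the rest being independent noise, and let $\mathsf Z$ be the noise in $\mathsf Y$. Write $\mathrm H$ for differential entropy.

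Let $P_j$ be the mean codeword energy at frequency $\omega_j=2\pi j/N'$, so that $\sum_jP_j\le n$. The Gaussian entropy bound and Hadamard's inequality give
$$\begin{aligned}\mathrm H(\mathsf Y)-\mathrm H(\mathsf Z)&\le\tfrac12\sum_j\log\big(1+(1+\delta w(\omega_j))P_j\big)\\&\le\tfrac{N'}2\log(2+\delta)+o(n)\le n(I_0+2\alpha')+o(n).\end{aligned}$$
In the second step, $w(\omega_j)=1+o(1)$ outside a set of $o(n)$ indices, and by concavity that set contributes $o(n)$.

Given $\mathsf X=x$, the output is Gaussian. For a spread word, (4) with the functions $\sqrt2\sin j\omega$ gives
$$\begin{aligned}\mathrm H(\mathsf Y\mid\mathsf X=x)-\mathrm H(\mathsf Z)&\ge\tfrac L2\big\langle w\log(1+\delta|x|^2/L)\big\rangle\\&\ge\tfrac L2(\kappa-o(1))\log\big(1+3\kappa/\sqrt{\alpha'}\big).\end{aligned}$$
For the other words this difference is nonnegative. Fano's inequality now yields
$$D\ge\frac{\kappa\alpha'}6\log\Big(1+\frac{3\kappa}{\sqrt{\alpha'}}\Big)-2\alpha'.$$
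If $\alpha_0$ is small enough, the right side is at least $c\,\alpha'\log(e/\alpha')$. After decreasing $c$, it is at least $c\,\alpha\log(e/\alpha)$. ∎

We have not determined the constant in Theorem 2(a), and the exponent in Theorem 1(a) is not claimed to be optimal. The decoder evaluates a $k$-dimensional integral for each codeword, so the construction is not computationally efficient.

## References

[1] L. Farkas, "Blind decoding of linear Gaussian channels with ISI, capacity, error exponent, universality," arXiv:0801.0540, 2008.

[2] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[3] M. Feder and A. Lapidoth, "Universal decoding for channels with memory," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[4] A. Lapidoth and İ. E. Telatar, "Gaussian ISI channels and the generalized likelihood ratio test," *Proc. IEEE ISIT*, 2000.

[5] W. Huleihel and N. Merhav, "Universal decoding for Gaussian intersymbol interference channels," arXiv:1403.3786, 2014.

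[6] N. Elkayam and M. Feder, "Universal decoding for Gaussian MIMO–ISI: spherical ensembles and symmetric neighborhoods," arXiv:2611.09383, 2026.

[7] P. Walk, P. Jung and B. Hassibi, "Noncoherent short-packet communication via modulation on conjugated zeros," arXiv:1805.07876, 2018.

[8] G. Koliander, E. Riegler, G. Durisi and F. Hlawatsch, "Degrees of freedom of generic block-fading MIMO channels without a priori channel state information," arXiv:1310.2490, 2013.

[9] A. P. Kannu and P. Schniter, "On communication over unknown sparse frequency-selective block-fading channels," arXiv:1006.1548, 2010.

[10] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[11] R. Howard, "The kinematic formula in Riemannian homogeneous spaces," *Mem. Amer. Math. Soc.*, vol. 106, 1993.

[12] A. Morgan and A. Sommese, "A homotopy for solving general polynomial systems that respects m-homogeneous structures," *Appl. Math. Comput.*, vol. 24, 1987.

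[13] K. Ball, "Volumes of sections of cubes and related problems," *Lecture Notes in Math.*, vol. 1376, Springer, 1989.

[14] S. Petermichl, S. Treil and B. D. Wick, "Carleson potentials and the reproducing kernel thesis for embedding theorems," *Illinois J. Math.*, vol. 51, 2007.
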